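# Per-Axis PD Attitude Control on SO(3) with Gyroscopic Cancellation Is Almost Globally Stable for All Positive Gains Exactly When the Inertia Is Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a limit on stability tests for attitude control laws that are designed one axis at a time and implemented on $\mathrm{SO}(3)$ with the chordal error vector and exact gyroscopic cancellation. For PD laws with diagonal gain matrices, three statements are shown to be equivalent: the inertia matrix is diagonal; the linear matrix inequalities (LMIs) of Aslam et al. are feasible for all positive gains; and the desired equilibrium is almost globally asymptotically stable (AGAS) for all positive gains. Every nonzero product of inertia admits gains, with a weak and lightly damped yaw loop, for which the body has an exponentially stable spin. It also admits gains for which large yaw errors, released from rest, never converge to zero. The spin construction extends to a class of cascade roll and pitch compensators of arbitrary order. For a body with a plane of symmetry and a sufficiently slow yaw loop containing a washout filter, it gives examples in which every linearized mode has damping ratio arbitrarily close to one.

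## 1 Introduction

Attitude controllers are commonly tuned on three single-axis models. The three angles are then replaced by the components of an error vector on $\mathrm{SO}(3)$. With scalar PD gains, a total energy argument gives almost global asymptotic stability for every inertia matrix [7, 8]. In practice the gains differ between axes [9], and the proportional torque is then no longer the gradient of a potential.

The available guarantees for matrix gains need additional structure. Wie, Weiss and Arapostathis [13] weight the kinetic energy by the inverse of the proportional gain, which requires the weighted inertia to be symmetric. Mueller [10] uses such a function for the chordal error vector, with gains acting on angular acceleration. A recent analysis of a vehicle using the matrix-gain torque law is local and is carried out for isotropic gains [11].

The closest work is that of Aslam, Khan, Haydar, Akhtar and Riaz [1]. Their LMIs certify AGAS for compensators of any order, and they apply them to per-axis designs for a multicopter with non-diagonal inertia. These conditions are only sufficient. Since the linearization of a per-axis PD loop is stable for all positive gains and all inertias, one might expect a better Lyapunov function to certify every such loop.

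This paper shows that no such function exists. The results are as follows.

- For every non-diagonal inertia, high-gain roll and pitch loops and a weak yaw loop can sustain a stable spin. The construction covers cascade compensators of any order that satisfy a positivity assumption and a low-frequency sign condition. High gain is unnecessary for a body with a plane of symmetry (Theorem 1).
- Per-axis PD control is AGAS for all positive gains exactly when the inertia is diagonal, which is exactly when the LMIs of [1] certify all such gains (Theorem 2).
- For suitable PD gains, the failure also occurs from rest (Theorem 3).

To our knowledge, these failures have not been established before. The spin resembles false lock in a phase-locked loop [3]. In the PD examples, however, each single-axis model is a damped pendulum and cannot sustain a rotation. The proofs use the coordinates of Tsiotras and Longuski [12], the classical energy balance method for perturbed pendula [5], and a property of one-sided Fourier series familiar from the work of Gasymov [4]. The constructions are asymptotic, and we give no numerical bounds on their small parameters.

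Sections 2 and 3 introduce the notation and the problem. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $x^\times y=x\times y$, denote the inverse of $x\mapsto x^\times$ by $\vee$, and set $\mathrm{He}(M)=M+M^\top$. The chordal error function and error vector are
$$\Psi=\tfrac12\mathrm{tr}[I-R],\qquad e_R=(e_1,e_2,e_3)=\tfrac12(R-R^\top)^\vee .$$
Along $\dot R=R\omega^\times$, they satisfy $\dot\Psi=e_R\cdot\omega$ and $\dot e_R=E(R)\omega$, where $E(R)=\frac12(\mathrm{tr}[R]I-R^\top)$.

For $x\in\mathbb R^3$, let $x_\perp=x_1+ix_2$. Real $2\times2$ matrices act on $\mathbb C$ as real-linear maps. A real rational compensator acts on a complex signal through two copies of a minimal realization.

An equilibrium is AGAS if it is asymptotically stable and the complement of its region of attraction has measure zero. We use the following case of Fenichel's theorem [2, Theorem 9.1].

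**Lemma 1** *(Slow manifold).* Consider a smooth system
$$\dot x=f_1(x,v,\epsilon),\qquad \epsilon\dot v=f_2(x,v,\epsilon),$$
where $f_2(x,v,0)=M(v-v_0(x))$ with $M$ Hurwitz. Let $\mathcal X\subset\mathbb S^1\times\mathbb R^n$ be compact. For small $\epsilon>0$, there is a locally invariant graph $v=v_\epsilon(x)$ over a neighborhood of $\mathcal X$, jointly $C^2$ in $(x,\epsilon)$ up to $\epsilon=0$.

A solution with $x(0)\in\mathcal X$ and $v(0)$ in a fixed bounded set exponentially approaches a solution on the graph, for as long as the latter stays over $\mathcal X$. Their initial values of $x$ differ by $O(\epsilon)$. Equilibria over the interior of $\mathcal X$, with $v$ in that bounded set, lie on the graph. Exponential stability within the graph implies exponential stability in the full system.

## 3 Problem Formulation

After the cancellation torque of [1] is applied, the attitude and velocity errors obey
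$$\dot R=R\omega^\times,\qquad J\dot\omega=u,\tag{1}$$
where $J=J^\top>0$. A compensator is *per-axis* if $u_j$ is generated from $(e_j,\omega_j)$ alone. The simplest example is
$$u=-Ke_R-D\omega,\qquad K,D>0\ \text{diagonal}.\tag{2}$$

For (2), the LMIs of [1, Corollary 1] ask for $p_{11},\tau_1,\tau_2>0$ and matrices $P_{21},P_{22},N_2$, with $P_{22}J$ and $N_2$ symmetric, such that
$$\begin{gathered}
\begin{bmatrix}p_{11}I&*\\ JP_{21}&P_{22}J\end{bmatrix}>0,\qquad
\begin{bmatrix}N_2&JP_{21}\\ *&\tau_2I\end{bmatrix}\ge0,\\
\begin{bmatrix}-\mathrm{He}(KP_{21})&*\\ p_{11}I-P_{22}K-DP_{21}&-\mathrm{He}(P_{22}D)+(\tau_1+\tau_2)I+N_2\end{bmatrix}<0.
\end{gathered}\tag{3}$$
They imply that $2p_{11}\Psi+\omega\cdot P_{22}J\omega+2e_R\cdot P_{21}^\top J\omega$ has negative derivative whenever $(e_R,\omega)\ne0$. In particular, they exclude nonconstant periodic solutions.

**Problem 1.** Find the inertia matrices for which (3) is feasible for all gains (2), and decide whether another stability test can enlarge this set. Decide also whether a well-damped linearization ensures AGAS for per-axis compensators of higher order.

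Suppose that $J$ is not diagonal. Permuting the axes cyclically and dividing $J$ and $u$ by $J_{33}$, we may assume that
$$J_{33}=1,\qquad m\triangleq J_{13}+iJ_{23}\ne0.$$
We call the third axis yaw. Let $S>0$ be the $2\times2$ Schur complement of $J_{33}$ in $J$. For roll and pitch, we use the cascade structure of [1, Section 5],
$$\nu=-K_\omega(s)\big(\omega_\perp+K_R(s)e_\perp\big),\tag{4}$$
where $K_\omega$ and $K_R$ are proper scalar transfer functions. We consider two per-axis implementations.

**(A) High gain.** Here $J$ is any non-diagonal inertia, $K_\omega(\infty)>0$, and $u_\perp=\nu/\epsilon$ with $\epsilon>0$ small. Set $Y=1/K_\omega$.

**(B) Plane of symmetry.** Here $J_{12}=J_{23}=0$, so that $S$ is diagonal, and $u_\perp=S\nu$. Set $Y=1/(s+K_\omega)$ and $\epsilon=1/S_{11}$, which need not be small.

In both cases, define
$$G=YK_\omega K_R,\qquad Q=\frac1{K_\omega K_R},\qquad \kappa=\epsilon|m|^2.$$

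**Assumption 1.** $K_R$ and $Y$ are stable, and $\mathrm{Re}\,G(iw)>0$ for all real $w$.

Under this assumption $G$ is stable, and Poisson's formula gives $\mathrm{Re}\,G(s)>0$ for $\mathrm{Re}\,s\ge0$.

For yaw, we use a PD law with an optional washout damper:
$$u_3=-\mu e_3-\delta\kappa\mu^2\omega_3-\beta\sqrt\mu\,(\omega_3-x),\qquad \dot x=\gamma\sqrt\mu\,(\omega_3-x).\tag{5}$$
Here $\mu,\gamma>0$ and $\delta,\beta\ge0$. If $\beta=0$, the state $x$ affects no other state and can be deleted. The law (4)–(5) belongs to the class of dynamic compensators studied in [1].

## 4 Main Results

### 4.1 Yaw and Tilt Coordinates

Let $(q_0,q_1,q_2,q_3)$ be a unit quaternion for $R$, and put $a=q_0+iq_3$ and $b=q_1+iq_2$. Then $e_R=2q_0(q_1,q_2,q_3)$, and
$$2\dot a=i\omega_3a-b\bar\omega_\perp,\qquad 2\dot b=a\omega_\perp-i\omega_3b.$$
Where $a\ne0$, the yaw angle $\phi=2\arg a$ and the tilt $\eta=b/a$ are coordinates on $\mathrm{SO}(3)$ [12]. They satisfy
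$$\dot\phi=\omega_3-\mathrm{Im}(\eta\bar\omega_\perp),\qquad \dot\eta=-i\omega_3\eta+\tfrac12\omega_\perp+\tfrac12\eta^2\bar\omega_\perp,$$
$$e_\perp=\frac{(1+e^{i\phi})\eta}{L},\qquad e_3=\frac{\sin\phi}{L},\qquad L=1+|\eta|^2.$$

Let $h=(J\omega)_3=\omega_3+\mathrm{Re}(\bar m\omega_\perp)$. By (1), $\dot h=u_3$ and $S\dot\omega_\perp=u_\perp-mu_3$. Substitute
$$\eta=\epsilon\mu m\,y,\qquad \omega_\perp=\epsilon\mu m\,v,$$
and scale the states of (4) by the same complex factor. The closed loop becomes
$$\begin{aligned}
\dot\phi&=\omega_3-\epsilon\kappa\mu^2\,\mathrm{Im}(y\bar v),\qquad \dot h=-\mu f,\\
\dot y&=-i\omega_3y+\tfrac12v+\tfrac12\epsilon\kappa\mu^2y^2\bar v,\\
\Lambda\dot v&=f-K_\omega(s)\big(v+K_R(s)[(1+e^{i\phi})y/L]\big),
\end{aligned}\tag{6}$$
together with the equation for $x$. Here $L=1+\epsilon\kappa\mu^2|y|^2$, and
$$\omega_3=h-\kappa\mu\,\mathrm{Re}\,v,\qquad f=\frac{\sin\phi}{L}+\delta\kappa\mu\,\omega_3+\frac{\beta}{\sqrt\mu}(\omega_3-x).$$
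In case (A), $\Lambda=\epsilon\,m^{-1}Sm$, where $m^{-1}Sm>0$ is a rotated copy of $S$. In case (B), $\Lambda=I$.

Define the yaw energy and its leading dissipation term by
$$H=\tfrac12h^2+\frac{\beta}{2\gamma}x^2+\mu(1-\cos\phi),\qquad \Theta=\delta h^2+\sin\phi\,\mathrm{Re}\,v.$$
Differentiation along (6) gives
$$\dot H=-\kappa\mu^2\big(\Theta+O(\epsilon\mu)\big)-\beta\sqrt\mu\,(h-x)(\omega_3-x).\tag{7}$$
The remainder is $\epsilon\mu$ times a smooth function of the state and of $(\epsilon,\mu)$.

### 4.2 Energy Balance at a Constant Yaw Rate

For a rate $w\ne0$, consider the linear periodic system
$$\dot y=-iwy+\tfrac12v,\qquad \Lambda\dot v=\sin wt-K_\omega(s)\big(v+K_R(s)[(1+e^{iwt})y]\big).\tag{8}$$
When (8) is exponentially stable, it has a unique periodic solution. We then define
$$F_\epsilon(w)=-w^{-2}\big\langle\sin wt\;\mathrm{Re}\,v\big\rangle,$$
where the brackets denote the mean over a period. With $h=w$, the mean of $\Theta$ is $w^2(\delta-F_\epsilon(w))$. Thus, a positive $F_\epsilon$ acts as negative yaw damping.

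**Proposition 1.** Suppose that Assumption 1 holds, and let
$$F(w)=\mathrm{Re}\left\{\frac{G(s)}{s\,(4s+G(s))}\left[Q(s)-\frac{G(0)Q(-s)}{2s+G(0)}\right]\right\}_{s=iw}.\tag{9}$$

1. In case (B), (8) is exponentially stable and $F_\epsilon=F$ for every $w\ne0$.
2. In case (A), on any compact interval of nonzero rates, (8) is exponentially stable for small $\epsilon$, and $F_\epsilon\to F$ in $C^1$ as $\epsilon\to0$.
3. $F$ is a rational function without real poles, $F(\infty)=0$, and
$$F(0)=\delta_*\triangleq2\left(Q'(0)+\frac{Q(0)}{G(0)}\right).\tag{10}$$

**Proof.** In case (B), and in case (A) with $\epsilon=0$, the second equation of (8) reads
$$v=-G(s)[(1+e^{iwt})y]+Y(s)\sin wt.$$
The state matrix $A_c$ of this block is Hurwitz, since its eigenvalues are the poles of $K_R$ and $Y$. Collecting its state and $y$ in a complex vector $X$, we obtain
$$\dot X=(A_0+e^{iwt}A_1)X+B\sin wt.$$
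The characteristic polynomial of $A_0$ is $\det(sI-A_c)\,(s+iw+G(s)/2)$. The last factor has positive real part for $\mathrm{Re}\,s\ge0$, so $A_0$ is Hurwitz.

Let $\mathcal M(z)$ be the monodromy matrix of $A_0+ze^{iwt}A_1$. It is entire in $z$. For $|z|=1$, changing $z$ is a time shift, so $\mathcal M(z)$ is similar to $\mathcal M(1)$. By the identity theorem, its characteristic polynomial does not depend on $z\in\mathbb C$. Hence $\mathcal M(1)$ has the spectrum of $\mathcal M(0)=e^{2\pi A_0/|w|}$, which proves exponential stability.

The Fourier coefficients of a periodic solution satisfy
$$(inwI-A_0)X_n=A_1X_{n-1}+B_n,$$
where $B_{\pm1}=\pm B/(2i)$ and all other $B_n$ vanish. Set $X_n=0$ for $n\le-2$ and solve forward. Then $\|X_n\|\le C\|X_{n-1}\|/n$ for $n\ge2$, so the series converges to the unique periodic solution.

Put $s=iw$. The first equation of (8) gives $v_n=2(n+1)s\,y_n$. The second gives
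$$v_n=-G(ns)(y_n+y_{n-1})+f_n,$$
where $f_{\pm1}=\pm Y(\pm s)/(2i)$ and all other $f_n$ vanish. Since $Y=GQ$, the equations for $n=-1,0,1$ yield
$$y_{-1}=\tfrac i2Q(-s),\qquad y_0=-\frac{G(0)\,y_{-1}}{2s+G(0)},\qquad y_1=-\frac{G(s)\big(y_0+\frac i2Q(s)\big)}{4s+G(s)}.$$
Now $v_{-1}=0$, so $\langle v\sin wt\rangle=(v_{-1}-v_1)/(2i)=2is\,y_1$. Dividing by $s^2=-w^2$ and taking the real part gives (9). This proves statement 1.

In case (A), apply Lemma 1 with $v$ as the fast variable and with $\phi=wt$ and $w$ among the slow variables. The fast matrix $-K_\omega(\infty)(m^{-1}Sm)^{-1}$ is Hurwitz. For each $w$, the period map on the graph has a hyperbolic attracting fixed point at $\epsilon=0$. By the implicit function theorem, this point persists and is $C^2$ in $(w,\epsilon)$. This proves statement 2.

By Assumption 1, (9) is finite for $w\ne0$. Its square bracket equals $\delta_*s+O(s^2)$ near zero. At infinity, $F\to0$ because $|G(iw)Q(\pm iw)|=|Y(iw)|$ is bounded. This proves statement 3. ∎

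### 4.3 Existence of a Stable Spin

A *stable spin* is an exponentially orbitally stable periodic solution along which $\phi$ advances by $2\pi$ in each period. Its region of attraction is open, so it rules out AGAS. It persists under small changes of the gains and of $J$.

**Theorem 1.** Consider (1), (4) and (5) under Assumption 1. Suppose that
$$F(w_0)=\delta,\qquad F'(w_0)<0\quad\text{for some }w_0>0.\tag{11}$$
If $\delta_*>0$, this holds for all but finitely many $\delta\in(0,\delta_*)$. In case (A), fix $\epsilon$ sufficiently small. Then, for all sufficiently small $\mu>0$:

1. The closed loop has a stable spin with tilt $O(\mu)$. As $\mu\to0$, its yaw rate tends to a constant $w_\epsilon$. In case (B), $w_\epsilon=w_0$. In case (A), $w_\epsilon\to w_0$ as $\epsilon\to0$.
2. If $\beta>0$, the desired equilibrium is locally exponentially stable. Three of its poles are $\sqrt\mu\,(z_j+o(1))$, where the $z_j$ are the roots of
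$$z^3+(\beta+\gamma)z^2+z+\gamma.\tag{12}$$
The others tend to the poles of the linear roll and pitch loop with inertia $S$.

**Proof.** Suppose that $\delta_*>0$. By Proposition 1, $F$ takes every value in $(0,\delta_*)$ and has finitely many critical values. If $\delta$ is not critical, the smallest positive root of $F=\delta$ satisfies (11).

Now assume (11). Proposition 1 provides a rate $w_\epsilon$ at which (8) is exponentially stable, $F_\epsilon=\delta$, and $F_\epsilon'<0$. From here on, $\epsilon$ is fixed.

Put $\rho=\sqrt\mu$, and replace $x$ by $\zeta=(h-x)/\mu$. Then $\omega_3-x=\mu(\zeta-\kappa\,\mathrm{Re}\,v)$. The system is smooth in $\rho$ at $\rho=0$, with $f=\sin\phi+O(\rho)$ and
$$\begin{aligned}
\dot\phi&=h+O(\rho^2),\qquad \dot h=O(\rho^2),\\
\dot\zeta&=-\sin\phi-\rho(\beta+\gamma)(\zeta-\kappa\,\mathrm{Re}\,v)+O(\rho^2),\\
\dot H&=-\rho^4\big(\kappa\Theta+O(\rho)\big).
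\end{aligned}\tag{13}$$
Let $X$ now be the real vector formed from $y$, $v$ and the states of (4). At $\rho=0$, it obeys (8) with $w=h$.

Near $h=w_\epsilon$, we can use $U=(H,\zeta)$ and $X$ as coordinates on the section $\phi=0$, because $H=\frac12(1+\beta/\gamma)h^2$ at $\rho=0$. The integral of $\sin\phi$ over one turn is $O(\rho^2)$. By (13), the return map therefore has the form
$$H^+=H+\rho^4\Gamma_1,\qquad \zeta^+=\zeta+\rho\,\Gamma_2,\qquad X^+=\Pi,$$
where $\Gamma=(\Gamma_1,\Gamma_2)$ and $\Pi$ are smooth in $(U,X,\rho)$. At $\rho=0$, these functions have the following properties.

- $\Pi$ is independent of $\zeta$ and affine in $X$. The matrix $\Pi_X$ has spectral radius below one, so $\Pi$ has a unique fixed point $X_*(h)$.
- $\Gamma_1$ is independent of $\zeta$. At $X=X_*(h)$, it equals $2\pi\kappa h\,(F_\epsilon(h)-\delta)$.
- $\Gamma_2$ is affine in $\zeta$, with slope $-2\pi(\beta+\gamma)/h$.

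Consequently, the equations $\Gamma=0$, $\Pi=X$ have a solution at $\rho=0$ with $h=w_\epsilon$. Define
$$\Sigma(\lambda)=\Gamma_U+\Gamma_X(\lambda I-\Pi_X)^{-1}\Pi_U.$$
At this solution, $\Sigma(1)$ is the derivative of $\Gamma$ along $X=X_*(h)$. It is lower triangular, with negative diagonal entries $-\ell_1,-\ell_2$. It is also the Schur complement of $\Pi_X-I$ in the Jacobian of $(\Gamma,\Pi-X)$. The implicit function theorem thus gives a fixed point of the return map for small $\rho>0$.

As $\rho\to0$, two multipliers tend to $1$, and the others tend to eigenvalues of $\Pi_X$. The first two solve
$$\det\big[(\lambda-1)I-\mathrm{diag}(\rho^4,\rho)\,\Sigma(\lambda)\big]=0.$$
Substituting $\lambda=1+\rho t$ and dividing by $\rho^2$ gives the limiting equation $t(t+\ell_2)=0$. Substituting $\lambda=1+\rho^4t$ and dividing by $\rho^5$ gives $\ell_2(t+\ell_1)=0$. The two multipliers are therefore
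$$1-\rho(\ell_2+o(1)),\qquad 1-\rho^4(\ell_1+o(1)).$$
All multipliers lie inside the unit circle. Since $y$ stays bounded, the tilt is $O(\mu)$. This proves statement 1.

For statement 2, linearize (6) at the desired equilibrium, and put $h=\rho\tilde h$ and $x=\rho\tilde x$. Up to terms with coefficients $O(\rho^2)$,
$$\dot\phi=\rho\tilde h,\qquad \dot{\tilde h}=-\rho\big(\phi+\beta(\tilde h-\tilde x)\big),\qquad \dot{\tilde x}=\rho\gamma(\tilde h-\tilde x).$$
After division by $\rho$, this system has characteristic polynomial (12), which is Hurwitz for $\beta>0$.

The $X$ equation has bounded coefficients, and its diagonal block tends to the linear roll and pitch loop. In case (B), and in case (A) at $\epsilon=0$, that loop has the Hurwitz characteristic polynomial $\det(sI-A_c)(s+G(s))$. In case (A), it remains stable for small $\epsilon$ by Lemma 1. Taking the Schur complement of this block gives the stated poles. ∎

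### 4.4 Per-Axis PD Control

Take case (A) with $K_\omega=1$, $K_R=g>0$ and $\beta=0$. This is the law (2) with
$$K=\mathrm{diag}(g/\epsilon,\;g/\epsilon,\;\mu),\qquad D=\mathrm{diag}(1/\epsilon,\;1/\epsilon,\;\delta\epsilon|m|^2\mu^2).\tag{14}$$
Formula (9) becomes
$$F(w)=\frac{2(g^2-8w^2)}{(g^2+4w^2)(g^2+16w^2)}.\tag{15}$$
On $(0,g/\sqrt8)$, this function has negative derivative and falls from $2/g^2$ to $0$. Hence (11) holds for every $\delta\in(0,2/g^2)$.

**Theorem 2.** For the closed loop (1)–(2) and any $J=J^\top>0$, the following are equivalent:

(a) $J$ is diagonal.

(b) The LMIs (3) are feasible for all positive diagonal $K,D$.

(c) The equilibrium $(I,0)$ is AGAS for all positive diagonal $K,D$.

If $J$ is not diagonal, there is a nonempty open set of positive diagonal gains for which the closed loop has a stable spin.

**Proof.** If $J$ is not diagonal, Theorem 1 and (15) give a stable spin, which persists for nearby gains. It contradicts both (b) and (c).

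Suppose that $J$ is diagonal. We use the weighted energy of [10, 13]. Choose
$$p_{11}=1,\quad P_{22}=K^{-1},\quad P_{21}=\tau I,\quad \tau_1=\tau_2=\tau,\quad N_2=\tau J^2.$$
For small $\tau>0$, the first two inequalities in (3) hold. The third matrix has diagonal blocks $-2\tau K$ and $-2K^{-1}D+O(\tau)$, and off-diagonal block $-\tau D$. It is negative definite for small $\tau$, which proves (b).

For (c), the proper, positive definite function $2\Psi+\omega\cdot K^{-1}J\omega$ has derivative $-2\omega\cdot K^{-1}D\omega$. Thus $(I,0)$ is stable. By LaSalle's principle, every solution tends either to it or to the compact surface of equilibria $(\exp(\pi\alpha^\times),0)$, $\|\alpha\|=1$.

On that surface $E=-\alpha\alpha^\top$, so the characteristic polynomial is proportional to
$$s^2\det(Js+D)\,\big[s-\alpha^\top(Js+D)^{-1}K\alpha\big].\tag{16}$$
Since $J,D,K$ are diagonal, the bracket has negative real part on the imaginary axis. It tends to $+\infty$ along the positive real axis, so it has a positive zero. The surface is therefore normally hyperbolic and has an unstable direction. Every solution tending to it eventually lies in its local stable manifold, which has positive codimension [6]. These solutions form a set of measure zero, which proves (c). ∎

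**Remark 1.** Aslam et al. note that their Lyapunov matrix has $p_{11}I$ where the linear theory has a full matrix $P_{11}$. This restriction cannot be removed. With a full $P_{11}$, the choices $P_{11}=K$ and $P_{22}=I$, with the other variables as above, would solve (3) for every $J,K,D$, including those that spin.

**Remark 2.** The stability types of the equilibria do not reveal the spin. For every $J$, the linearization $J\ddot\xi+D\dot\xi+K\xi=0$ is exponentially stable. Every undesired equilibrium is unstable, because the bracket in (16) is negative at $s=0$.

### 4.5 Starting from Rest

The next result shows that no initial angular velocity is needed for the failure.

**Theorem 3.** Let $J$ be non-diagonal, and consider the gains (14) with $0<\delta g^2<1/3$. There is an angle $\phi_0<\pi$, depending only on $\delta g^2$, with the following property. For each sufficiently small $\mu$, and then all sufficiently small $\epsilon$, the set of rest states
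$$\{\eta=0,\ \omega=0,\ \phi_0\le|\phi|\le\pi\}$$
has an open neighborhood from which no solution converges to $(I,0)$.

**Proof.** For fixed $\mu$, Lemma 1 applies to (6). At $\epsilon=0$, the system on the graph is
$$\begin{gathered}
\dot\phi=h,\qquad \dot h=-\mu\sin\phi,\\
\dot y=-ihy+\tfrac12v,\qquad v=\sin\phi-g(1+e^{i\phi})y.
\end{gathered}\tag{17}$$
The coefficient of $y$ in $\dot y$ has real part $-g\cos^2(\phi/2)$. Each periodic pendulum orbit therefore carries a unique periodic $y$, which attracts all others. Let $\bar\Theta$ be the mean of $\Theta$ along this solution.

*Step 1: an energy level that gains energy and one that loses it.* Consider a libration of amplitude $\phi_1<\pi$. Put $r=(1-e^{-i\phi})/(2i)-gy$. Then (17) gives
$$v=(1+e^{i\phi})r,\qquad gv=h-2(\dot r+ihr).\tag{18}$$
Let $r_0=h/\big(g(1+e^{i\phi})\big)$. The difference $r-r_0$ obeys a scalar linear equation with decay rate at least $g\cos^2(\phi_1/2)$ and forcing $-\dot r_0-ihr_0$. This forcing is $O(\mu)$, since $h=O(\sqrt\mu)$ and $\dot h=O(\mu)$. Hence the periodic solution satisfies $r=r_0+O(\mu)$.

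Integration by parts in (18) gives
$$\oint v\sin\phi\,dt=\frac2g\oint he^{-i\phi}r\,dt.$$
Moreover, $\mathrm{Re}\,[2e^{-i\phi}/(1+e^{i\phi})]=2\cos\phi-1$ and $\oint|h|\,dt=4\phi_1$. It follows that
$$\oint\Theta\,dt=\frac{2\sqrt{2\mu}}{g^2}\int_{-\phi_1}^{\phi_1}\sqrt{\cos\phi-\cos\phi_1}\,\big(\delta g^2-1+2\cos\phi\big)\,d\phi+O(\mu).$$
As $\phi_1\to\pi$, the integral on the right tends to $4\sqrt2\,(\delta g^2-1/3)<0$. Fix $\phi_1<\pi$ for which it is negative, and choose $\phi_0\in(\phi_1,\pi)$. For small $\mu$, we have $\bar\Theta<0$ on this libration.

On the two rotations with $H=g^2/2$, the calculation in Proposition 1 gives $\bar\Theta\to g^2(\delta-F(\pm g))$ as $\mu\to0$. This limit is positive by (15).

Now fix a small $\mu$. By continuity, there are compact energy intervals of positive length,
$$\mathcal B_1\subset\big(0,\mu(1-\cos\phi_0)\big),\qquad \mathcal B_2\subset(2\mu,\infty),$$
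on which $\bar\Theta<0$ and $\bar\Theta>0$, respectively.

*Step 2: a bound on the tilt while $H\le\max\mathcal B_2$.* The contraction of $y$ vanishes at $\phi=\pi$, where solutions may linger. To handle this, set
$$c=\cos\tfrac\phi2,\qquad p=-\frac{h}{2\sqrt\mu}\sin\tfrac\phi2,\qquad \chi=|p-c|-|p+c|,\qquad n=|c|+|h|.$$
The function $\chi$ is locally Lipschitz on the cylinder, and $|\chi|\le2$. Along (17),
$$\tfrac{d}{dt}(p\pm c)=\pm\sqrt\mu\,(p\pm c)-\sqrt\mu\,c\Big(c^2+\frac{h^2}{4\mu}\Big).$$
In terms of upper Dini derivatives, this gives
$$\dot\chi\le-\sqrt\mu\,(|p|+|c|)+2\sqrt\mu\,c^2+\frac{|c|h^2}{2\sqrt\mu}.$$
We also have
$$\sqrt\mu\,|p|\ge\tfrac12|h|(1-c^2),\qquad \frac{|c|h^2}{2\sqrt\mu}\le\frac{|h|}4+\frac{c^2|h|^3}{4\mu}.$$
Since $h$ is bounded, there are constants $c_1,c_2>0$ such that
$$\dot\chi\le-c_1n+c_2c^2,\qquad \tfrac{d}{dt}|y|\le-gc^2|y|+|c|.$$

Let $W=\log|y|+g\chi/c_2$ and $C_0=2c_2/(gc_1)$. Then
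$$\dot W\le-n/C_0\qquad\text{whenever }|y|\ge C_0.\tag{19}$$
Put $C_1=C_0e^{4g/c_2}$. In Lemma 1, choose $\mathcal X$ to contain $\{H\le\max\mathcal B_2,\ |y|\le C_1+1\}$ in its interior.

For every $\epsilon$, the points with $n=0$ and $v=0$ are equilibria of (6), so they lie on the graph. The vector field on the graph is jointly $C^2$ and vanishes where $n=0$. It therefore differs from (17) by $O(\epsilon n)$.

For small $\epsilon$, (19) consequently gives $\dot W\le0$ on $C_0\le|y|\le C_1+1$. Since $|\chi|\le2$, a solution on the graph with $|y(0)|\le C_0$ satisfies $|y|\le C_1$ for as long as $H\le\max\mathcal B_2$.

*Step 3: trapping.* Consider initial states of (17) with $H\in\mathcal B_1\cup\mathcal B_2$ and $|y|\le C_1$. The periods are bounded and the attraction of $y$ is uniform, so the time averages of $\Theta$ converge uniformly to $\bar\Theta$. Choose $T$ such that $\int_0^T\Theta\,dt\le-1$ on $\mathcal B_1$ and $\int_0^T\Theta\,dt\ge1$ on $\mathcal B_2$.

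For small $\epsilon$, (7) and continuous dependence show that the time-$T$ map on the graph increases $H$ on $\mathcal B_1$ and decreases it on $\mathcal B_2$. During any such step, $H$ varies by $O(\epsilon)$. A solution starting between the two intervals with $|y|\le C_0$ can therefore enter either interval only to depth $O(\epsilon)$. Together with Step 2, this keeps it over $\mathcal X$, with $H\ge\min\mathcal B_1>0$, for all time.

The stated rest states have $y=v=0$ and energy strictly between the intervals. By Lemma 1, every solution starting near them is asymptotic to a trapped solution on the graph. Since $H=0$ at $(I,0)$, none converges to $(I,0)$. ∎

**Remark 3.** For unnormalized gains $K=\mathrm{diag}(k,k,k_3)$ and $D=\mathrm{diag}(d,d,d_3)$,
$$\delta g^2=\frac{J_{33}^2}{J_{13}^2+J_{23}^2}\cdot\frac{d_3}{d}\cdot\frac{k^2}{k_3^2}.$$
Every value of this ratio in $(0,2)$ occurs for gains with a stable spin. Every value in $(0,1/3)$ occurs for gains that fail from rest. Thus, a lower bound on this ratio can guarantee AGAS only if the bound is at least $2$. We do not prove that a larger value is sufficient.

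## 5 Case Study

### 5.1 A Nearly Critically Damped Design

Let $J_{33}=1$, $J_{12}=J_{23}=0$ and $J_{13}\ne0$. Consider the per-axis law
$$u_j=-S_{jj}(e_j+2\omega_j)\quad(j=1,2),\qquad u_3=-3\Omega^2e_3-\frac{8\Omega s}{3s+\Omega}\,\omega_3.$$
This is case (B) with $K_\omega=2$, $K_R=1/2$, $\mu=3\Omega^2$, $\delta=0$, $\gamma=3^{-3/2}$ and $\beta=8\gamma$. We have $G=1/(s+2)$ and $Q=1$, so
$$F(w)=\frac{4(1-36w^2)}{(1-36w^2)^2+(12w-16w^3)^2}.$$
Condition (11) holds at $w_0=1/6$, and the polynomial (12) is $(z+1/\sqrt3)^3$.

By Theorem 1, as $\Omega\to0$, four closed-loop poles tend to $-1$ and the other three equal $-\Omega(1+o(1))$. All damping ratios therefore tend to one. Nevertheless, for every sufficiently small $\Omega>0$ there is a stable spin. Its rate tends to $1/6$, whatever the size of $J_{13}$. How small $\Omega$ must be depends on $J$.

This answers the last part of Problem 1 in the negative. More generally, every Hurwitz cubic takes the form (12) after time is rescaled, so any stable limiting pattern of three yaw poles can be prescribed.

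### 5.2 Higher-Order Roll and Pitch Compensators

The multicopter inertia in [1] has $|m|^2\approx2.8\times10^{-3}$, so Theorems 2 and 3 apply to it. Two of the compensator shapes used there also satisfy the hypotheses of Theorem 1.

For the P/PI law, take $K_R=4.383$ and $K_\omega=30+225/s$. Assumption 1 is immediate in case (A). It holds in case (B) because $\mathrm{Re}\,G(iw)$ is a positive multiple of $225+3w^2$. Since $Q(0)=0$, we obtain $\delta_*=2/(4.383\cdot225)>0$.

For the lead–lag law, take case (A) with
$$K_\omega=5\,\frac{s+2}{s+2.5},\qquad K_R=37.5\,\frac{s+1.653}{s+2.5}\cdot\frac{s+0.05042}{s+0.01}.$$
The phase of $G=K_R$ is the sum of one lead and one lag, each smaller than $90^\circ$, so Assumption 1 holds. Logarithmic differentiation gives $Q'(0)/Q(0)>79$, so again $\delta_*>0$.

Both shapes therefore produce a stable spin when combined, as in Theorem 1, with a suitable weak yaw law. This does not conflict with the certificates in [1], whose designs have substantial yaw rate feedback at zero frequency.

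## 6 Conclusion

With the chordal error vector and exact gyroscopic cancellation, the LMIs of [1] already identify every inertia matrix for which all per-axis PD gains give AGAS. For every other inertia, some gains produce a stable spin and some fail from rest. The spin also occurs with higher-order roll and pitch compensators and, for a body with a plane of symmetry, with a nearly critically damped linearization.

These results do not make the LMIs necessary for an individual controller. It remains open whether the constant $2$ in Remark 3 is the exact AGAS threshold in the high-gain limit, and how much separation between the loop bandwidths a spin requires.
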